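\documentclass[runningheads,a4paper]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{bbm}

\newcommand{\hr}{{\mathcal H}}
\newcommand{\kr}{{\mathcal K}}
\newcommand{\bo}{{\mathcal B}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cY}{{\mathcal Y}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\bX}{\mathbf X}
\newcommand{\bS}{\mathbf S}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eins}{{\mathbbm{1}}}
\newcommand{\erw}{{\mathbb{E}}}
\newcommand{\pr}{{\mathfrak{P}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\mainmatter

\title{The zero-error capacity of classical-quantum channels with classical feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Zero-error capacity of cq-channels with classical feedback}
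\institute{}
\maketitle

\begin{abstract}
We determine the zero-error capacity with classical feedback of every memoryless
classical-quantum channel with finite input alphabet and finite-dimensional output.
It is zero if no two output states are orthogonal. Otherwise it equals
$R_\infty=-\log\min_p\|\sum_xp(x)P_x\|$, where $P_x$ projects onto the support of the
output for the letter $x$. This extends Shannon's feedback theorem of 1956 to
non-commuting outputs. Every rate below the capacity is reached by a classical sender
with a single feedback message whose length does not grow with the blocklength.
Quantum feedback and entanglement give no higher rate. If a bounded number of noiseless
forward bits is granted, the capacity is $R_\infty$ without the orthogonality assumption.\\
The proof rests on a quantum counterpart of Elias' list decoding theorem: at every rate
below $R_\infty$, the output supports of a random code are covered exactly by an almost
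orthogonal family of subspaces labelled by lists of bounded size.\\
We close by comparing the capacity with that of the arbitrarily varying channels obtained
from decompositions into extremal channels.
\end{abstract}

\section{Introduction}\label{sec:intro}

The zero-error capacity of a classical channel is unknown in general, but with noiseless
feedback it has a simple description. Shannon \cite{shannon} proved that it then vanishes
if all input letters are mutually confusable, and that it is otherwise the logarithm of a
fractional packing number. The same number gives the zero-error capacity with large lists
\cite{elias} and the rate $R_\infty$ at which the sphere packing exponent diverges.
Ahlswede related both of Shannon's problems to arbitrarily varying channels, the one without
feedback in \cite{ahlswede-note} and the one with feedback in \cite{ahlswede-feedback}.

Bjelakovi\'c, Boche, Jan\ss en and N\"otzel \cite{bbjn} showed that the first of these
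relations breaks down for channels with classical input and quantum output (cq-channels).
They also located the step that is lost. For extremal classical channels a code with small
maximal error has no error at all, whereas quantum states can be almost orthogonal without
being orthogonal. This raises the question of what it takes to pass from small error to zero
error over a cq-channel, and up to which rate this can be done. We show that one short
classical query from the receiver, answered by a few noiseless bits, is enough at every rate
below $R_\infty$, and that no form of feedback is enough above it.

The closest earlier work is the following. Dalai \cite{dalai} identified $R_\infty$ for
cq-channels. Duan and Winter \cite{duan-winter} proved that it is the zero-error capacity
under assistance by quantum no-signalling correlations. Duan, Severini and Winter \cite{dsw}
studied zero-error transmission with unlimited \emph{quantum} feedback, decided when the
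capacity is positive and gave an upper bound. Their schemes for cq-channels measure blocks
of outputs and apply Shannon's theorem to the resulting classical channel. By \cite{elias},
rates obtained in this way are also rates of zero-error list codes. Dalai, Girardi and Lami
\cite{dgl} recently found that such codes do not reach $R_\infty$ in general: for the trine
channel they stop at $\log\frac32$, while $R_\infty=1$. The classical route to Shannon's
theorem is therefore closed.

Our first contribution is a substitute for list decoding that does hold up to $R_\infty$.
For a random code we construct subspaces $Y_T$, labelled by sets $T$ of boundedly many
messages, such that the output for the message $m$ lies \emph{exactly} in the sum of the
$Y_T$ with $m\in T$, while the whole family is \emph{almost} orthogonal. Mixed outputs are the
difficult case. Their supports may intersect for every pair of codewords, and the
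intersections belonging to different pairs are in no way compatible with each other.

Second, we remove the remaining error by interaction. The receiver performs a measurement
whose outcome names a few digits of the message, and the sender supplies these digits. The
measurement is designed so that messages which agree in the named digits are left in exactly
orthogonal states. Together with a short converse, this determines the zero-error capacity
with classical feedback for all cq-channels on finite systems.

Several tools are borrowed. Enlarging a subspace by allowing a few wrong tensor factors is the
quantum form \cite{osborne-winter} of the blowing-up of Ahlswede, G\'acs and K\"orner
\cite{agk}. Random submatrices are estimated by decoupling, as in
\cite{bourgain-tzafriri,tropp-subdictionaries}, and by the operator Chernoff bound
\cite{ahlswede-winter,tropp}. Measurements are obtained by decomposing a Gram matrix, as in
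\cite{cjw,dgl}. Resolving a classical list by one query and one short reply is the scheme of
Orlitsky \cite{orlitsky}. We do not treat channels with quantum input, and we obtain no
formula for the zero-error capacity without feedback.

\section{Notation and Conventions}\label{sec:notation}

Alphabets are finite, and Hilbert spaces are complex and of finite dimension. We write
$\bo(\hr)$ for the operators and $\cs(\hr)$ for the states on $\hr$, and $\|\cdot\|$ for the
operator norm. Projections are orthogonal. The probability distributions on $\bX$ form the
set $\pr(\bX)$, and $[M]:=\{1,\ldots,M\}$. Logarithms have base two, $h$ is the binary entropy,
$D(\cdot\|\cdot)$ the quantum relative entropy and $\chi(p,W)$ the Holevo information.

A cq-channel $W\in CQ(\bX,\hr)$ is a map $W:\bX\to\cs(\hr)$. We put $d:=\dim\hr$ and denote
the support of $W(x)$ by $V_x$ and the projection onto it by $P_x$. For a word $u\in\bX^l$ with
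letters $u(1),\ldots,u(l)$, the state $W^{\otimes l}(u)$ has support
$V_u:=\bigotimes_iV_{u(i)}$. By the minimax theorem we may define
\begin{equation}\label{eq:lambda}
 \lambda(W):=\min_{p\in\pr(\bX)}\Big\|\sum_xp(x)P_x\Big\|
 =\max_{\tau\in\cs(\hr)}\min_{x\in\bX}\tr(\tau P_x).
\end{equation}
We set $R_\infty(W):=-\log\lambda(W)\in[0,\log d]$. The number $1/\lambda(W)$ is the
semidefinite packing number of \cite{duan-winter}. The zero-error capacity without feedback is
written $C_0(W)$. It is positive if and only if $V_x\perp V_{x'}$ for two letters $x,x'$.

\section{Definitions}\label{sec:definitions}

\subsection{Zero-error codes with feedback}

\begin{definition}\label{def:code}
An \emph{$(l,M,b)$ zero-error code with classical feedback} for $W$ is a protocol with $l+b$
rounds. According to a fixed schedule, the sender uses $W$ in $l$ of them and a noiseless bit
in the other $b$. His input in each round is a function of the message $m\in[M]$ and of the
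feedback obtained so far. After each round the receiver may apply an instrument with finitely
many outcomes to all systems in his possession and return the outcome to the sender. A final
measurement by the receiver must give $m$ with probability one, for every $m$.
\end{definition}

\begin{definition}[cf.\ \cite{dsw}]\label{def:qcode}
In an \emph{$(l,M,b)$ zero-error code with quantum feedback}, both parties in addition have
quantum memories, whose initial joint state is arbitrary but independent of $m$. The receiver
may return quantum systems. The sender prepares each input by a quantum operation depending
on $m$, and $W$ acts as $\rho\mapsto\sum_x\langle e_x,\rho e_x\rangle W(x)$ for a fixed
orthonormal basis $\{e_x\}_{x\in\bX}$. The noiseless bit is treated as a cq-channel in the
same way.
\end{definition}

\begin{definition}
The \emph{zero-error capacity with classical feedback} $C_{0,F}(W)$ is the supremum of
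$\liminf_{l\to\infty}\frac1l\log M_l$ over all sequences of $(l,M_l,0)$ zero-error codes with
classical feedback. The \emph{activated capacity} $C^+_{0,F}(W)$ is the same supremum over
sequences of $(l,M_l,b)$ codes, where $b$ is arbitrary but independent of $l$. With quantum
feedback we write $C_{0,QF}(W)$ and $C^+_{0,QF}(W)$.
\end{definition}

\subsection{List decompositions}

Let $\cT(M,L)$ be the family of nonempty subsets of $[M]$ with at most $L$ elements.

\begin{definition}\label{def:decomposition}
An \emph{$(L,\eps)$-list decomposition} for the codewords $u_1,\ldots,u_M\in\bX^l$ is a family
$\{Y_T\}_{T\in\cT(M,L)}$ of (possibly zero) subspaces of $\hr^{\otimes l}$ such that
\begin{equation}\label{eq:cover}
 V_{u_m}\subset\sum_{T\ni m}Y_T\qquad\text{for all }m\in[M],
\end{equation}
and such that every choice of vectors $y_T\in Y_T$ satisfies
\begin{equation}\label{eq:almost}
 (1-\eps)\sum_T\|y_T\|^2\le\Big\|\sum_Ty_T\Big\|^2\le(1+\eps)\sum_T\|y_T\|^2 .
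\end{equation}
\end{definition}

Let $\cY:=\bigoplus_TY_T$ be the external orthogonal sum and $\Phi:\cY\to\hr^{\otimes l}$ the map
that adds the components. Its Gram operator has the form
\begin{equation}\label{eq:gram}
 \Phi^*\Phi=\eins+O,\qquad\langle y,Oy'\rangle=\sum_{T\ne T'}\langle y_T,y'_{T'}\rangle,
\end{equation}
and (\ref{eq:almost}) says that $\|O\|\le\eps$.

\begin{remark}
For $\eps=0$ the receiver can measure $T$, and one has a zero-error list code with lists of size
$L$. For $\eps>0$ only the orthogonality is relaxed. The inclusion (\ref{eq:cover}) stays exact.
\end{remark}

\section{Main Results}\label{sec:results}

\begin{theorem}[Zero-error feedback capacity]\label{thm:capacity}
For every $W\in CQ(\bX,\hr)$,
\begin{equation}\label{eq:capacity}
 C_{0,F}(W)=C_{0,QF}(W)=\begin{cases}R_\infty(W)&\text{if }C_0(W)>0,\\0&\text{if }C_0(W)=0,\end{cases}
\end{equation}
and in both cases $C^+_{0,F}(W)=C^+_{0,QF}(W)=R_\infty(W)$.
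\end{theorem}

The direct part needs very little interaction.

\begin{theorem}[One feedback message suffices]\label{thm:direct}
Let $W\in CQ(\bX,\hr)$ and $0<R<R_\infty(W)$, and put
\begin{equation}\label{eq:L}
 L:=\left\lfloor\frac{\log d}{R_\infty(W)-R}\right\rfloor .
\end{equation}
For all sufficiently large $l$ the following hold.
\begin{enumerate}
\item There is an $(l,\lfloor2^{lR}\rfloor,2L-1)$ zero-error code in which the $l$ uses of $W$ are
followed by one classical feedback message of $O(\log l)$ bits and then by the noiseless bits.
\item If $C_0(W)>0$, there is an $(l,\lfloor2^{lR}\rfloor,0)$ zero-error code with one classical
feedback message, whose length depends only on $W$ and $R$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{sec:feedback}. They are based on the next statement,
which is the subject of Section \ref{sec:lists}.

\begin{theorem}[List decomposition]\label{thm:lists}
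Let $W$, $R$ and $L$ be as in Theorem \ref{thm:direct}. There is a $c>0$ such that, for all
sufficiently large $l$, some family of $\lfloor2^{lR}\rfloor$ codewords in $\bX^l$ has an
$(L,2^{-lc})$-list decomposition.
\end{theorem}

\begin{remark}
The trine channel of \cite{dgl} shows that $2^{-lc}$ cannot be replaced by $0$, even with a larger
$L$. It also shows that the receiver in the first part of Theorem \ref{thm:direct} must in general
keep a quantum system until the reply arrives. If he had finished measuring before, he would hold
a zero-error list of at most $2^{2L-1}$ messages.
\end{remark}

Call a cq-channel on the vertex set of a graph $G$ \emph{compatible} with $G$ if distinct
non-adjacent vertices have orthogonal outputs. Duan and Winter \cite{duan-winter} proved that the
minimum of $1/\lambda(W)$ over the compatible channels is the Lov\'asz number $\vartheta(G)$; see
\cite{dalai} for the earlier link between the two quantities. By Theorem \ref{thm:capacity}, their
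interpretation of $\vartheta(G)$ as a capacity remains valid when no-signalling correlations are
replaced by classical feedback.

\begin{corollary}
If $G$ is not complete, then $\log\vartheta(G)$ is the minimum of $C_{0,F}(W)$ over the cq-channels
$W$ compatible with $G$.
\end{corollary}

Consequences for arbitrarily varying channels are collected in Subsection \ref{subsec:avc}.

\section{List decompositions of random codes}\label{sec:lists}

This section contains the proof of Theorem \ref{thm:lists}. To each set $T$ of messages we attach a
neighbourhood of the intersection $\bigcap_{m\in T}V_{u_m}$, with a radius that grows quickly with
$|T|$. The space $Y_T$ will be the part of this neighbourhood that is orthogonal to the
neighbourhoods attached to all proper supersets of $T$. This makes (\ref{eq:cover}) hold by
construction. Lemma \ref{lem:separation} shows that the $Y_T$ have small overlaps in pairs. Since
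there are exponentially many of them, this does not yet give (\ref{eq:almost}), and Lemmas
\ref{lem:average} and \ref{lem:sampling} close the gap.

Throughout, $\lambda:=\lambda(W)<1$, the distribution $p$ attains the minimum in (\ref{eq:lambda}),
and $\mu:=p^{\otimes l}$. For a nonempty tuple $\mathbf u$ of words in $\bX^l$ let $Q_i(\mathbf u)$ be
the projection onto $\bigcap_{u\in\mathbf u}V_{u(i)}$. For $\delta\ge0$ define the projection
\begin{equation}\label{eq:N}
 N_\delta(\mathbf u):=\sum_{I\subset[l],\ |I|\le\delta l}\
 \bigotimes_{i\in I}\big(\eins-Q_i(\mathbf u)\big)\otimes\bigotimes_{i\notin I}Q_i(\mathbf u).
\end{equation}
Its range is spanned by the product vectors whose $i$-th factor lies in $\ran Q_i(\mathbf u)$ for all
but at most $\delta l$ indices $i$. If $\mathbf u$ is a subtuple of $\mathbf v$, then
$Q_i(\mathbf v)\le Q_i(\mathbf u)$ for all $i$, and so
\begin{align}
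 &N_\delta(\mathbf v)\le N_{\delta'}(\mathbf u)&&\text{if }\delta\le\delta',\label{eq:monotone}\\
 &N_\delta(\mathbf v)N_{\delta'}(\mathbf u)=N_{\delta'}(\mathbf u)N_\delta(\mathbf v)
 &&\text{for all }\delta,\delta'.\label{eq:commute}
\end{align}
For $\delta\le\frac12$ the sum in (\ref{eq:N}) has at most $2^{lh(\delta)}$ terms.

\begin{lemma}\label{lem:average}
Let $k\ge1$ of the words in $\mathbf u$ be independent with distribution $\mu$, and let the others
be fixed. For $\delta\le\frac12$,
\[
 \erw\,N_\delta(\mathbf u)\le2^{lh(\delta)}\lambda^{k(1-\delta)l}\,\eins .
\]
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_k$ be the $i$-th letters of the random words and $B:=P_{X_k}\cdots P_{X_1}$. Then
$Q_i(\mathbf u)=B^*Q_i(\mathbf u)B\le B^*B$. We take the expectation of $B^*B$ first over $X_k$, then
over $X_{k-1}$, and so on. Since $\erw P_{X_j}\le\lambda\eins$, this gives
$\erw\,Q_i(\mathbf u)\le\lambda^k\eins$. In each term of (\ref{eq:N}) we bound the factors with
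$i\in I$ by $\eins$. The other factors are independent, and there are at least $(1-\delta)l$ of
them.\qed
\end{proof}

\begin{lemma}\label{lem:separation}
There is a $\kappa\in(0,1)$, depending only on $W$, such that for every tuple $\mathbf u$, every
word $v$, and all $0\le\delta\le\frac12$ and $\delta'>2\delta$,
\[
 \big\|N_\delta(\mathbf u)\big(\eins-N_{\delta'}(\mathbf u,v)\big)N_\delta(v)\big\|
 \le2^{2lh(\delta)}\kappa^{(\delta'-2\delta)l}.
\]
\end{lemma}

\begin{proof}
Put $Q_i:=Q_i(\mathbf u)$, $Q_i':=P_{v(i)}$ and $G_i:=Q_i(\mathbf u,v)$. The ranges of the projections
$Q_i-G_i$ and $Q'_i-G_i$ meet only in $0$, so that
\[
 Q_i(\eins-G_i)Q'_i=(Q_i-G_i)(Q'_i-G_i)
\]
has norm less than one. This operator is determined by a subset of $\bX$ and a letter. Hence one
$\kappa\in(0,1)$ bounds all these norms.

Expand $N_\delta(\mathbf u)$ and $N_\delta(v)$ according to (\ref{eq:N}) and fix one term of each, with
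index sets $I$ and $I'$. The middle factor is the sum, over $|I''|>\delta'l$, of the mutually orthogonal
projections $\bigotimes_{i\in I''}(\eins-G_i)\otimes\bigotimes_{i\notin I''}G_i$. These commute with
both fixed terms. The product is therefore an orthogonal sum, over $I''$, of tensor products of
contractions. In each of them the factors with $i\in I''\setminus(I\cup I')$ have norm at most $\kappa$,
and there are more than $(\delta'-2\delta)l$ such factors. Summing over $I$ and $I'$ proves the claim.\qed
\end{proof}

We use the operator Chernoff bound of Ahlswede and Winter \cite{ahlswede-winter} in the following form,
which is a special case of \cite[Theorem 1.1]{tropp}.

\begin{lemma}[\cite{tropp}]\label{lem:chernoff}
Let $Z_1,\ldots,Z_n$ be independent random positive semidefinite operators on a space of dimension $D$.
Assume $\|Z_i\|\le K$ for all $i$ and $\|\sum_i\erw Z_i\|\le K$. Then, for $t\ge2e$,
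\[
 \mathbb P\Big(\Big\|\sum_iZ_i\Big\|>tK\Big)\le D\,(e/t)^t\le D\,2^{-t}.
\]
\end{lemma}

We apply it to block matrices whose rows and columns are labelled by tuples. Let $\Omega$ be a finite set,
$g=a+a'$ with $a,a'\ge1$, and $F:\Omega^a\times\Omega^{a'}\to\bo(\kr)$. For nonnegative measures
$\nu_1,\ldots,\nu_g$ on $\Omega$ let $\|F\|_{\nu_1,\ldots,\nu_g}$ be the norm of the block matrix with rows
$\Omega^a$, columns $\Omega^{a'}$ and entries
\begin{equation}\label{eq:weighted}
 \sqrt{\nu_1(\omega_1)\cdots\nu_g(\omega_g)}\;F(\omega_1,\ldots,\omega_g).
\end{equation}
Equivalently, it is the norm of the integral operator with kernel $F$ between the $\kr$-valued $L^2$-spaces
of $\nu_{a+1}\otimes\cdots\otimes\nu_g$ and $\nu_1\otimes\cdots\otimes\nu_a$. Given $\mu\in\pr(\Omega)$ and
$M\in\nn$, we call a measure \emph{basic} if it is either $M\mu$ or a unit point mass.

\begin{lemma}\label{lem:sampling}
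Let $\nu_1,\ldots,\nu_g$ be independent, each being the counting measure of at most $M$ independent samples
from $\mu$, and let $t\ge2e$. Except with probability at most $g(|\Omega|+1)^{2g}\dim\kr\cdot2^{-t}$,
\[
 \|F\|^2_{\nu_1,\ldots,\nu_g}\le t^g\max_{\beta_1,\ldots,\beta_g\ \mathrm{basic}}\|F\|^2_{\beta_1,\ldots,\beta_g}.
\]
\end{lemma}

\begin{proof}
Let $B$ be the matrix (\ref{eq:weighted}), and fix all measures except the $s$-th, which we call $\nu$. If
$s\le a$, then $B^*B=\sum_\omega\nu(\omega)Z(\omega)$ with positive semidefinite operators $Z(\omega)$ that
do not depend on $\nu$. If $s>a$, the same holds for $BB^*$. These operators act on a space of dimension at
most $|\Omega|^g\dim\kr$. The value of $\|B\|^2$ is $\|Z(\omega)\|$ if $\nu$ is the point mass at $\omega$,
and $\|M\sum_\omega\mu(\omega)Z(\omega)\|$ if $\nu=M\mu$.

Now fix $s$ and basic measures $\beta_{s+1},\ldots,\beta_g$, and condition on $\nu_1,\ldots,\nu_{s-1}$. By
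Lemma \ref{lem:chernoff},
\[
 \|F\|^2_{\nu_1,\ldots,\nu_s,\beta_{s+1},\ldots,\beta_g}
 \le t\max_{\beta_s\ \mathrm{basic}}\|F\|^2_{\nu_1,\ldots,\nu_{s-1},\beta_s,\ldots,\beta_g}
\]
fails with probability at most $|\Omega|^g\dim\kr\cdot2^{-t}$. There are at most $g(|\Omega|+1)^g$ such
inequalities. If all of them hold, we apply them for $s=g,g-1,\ldots,1$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:lists}]
\emph{Choice of constants.} Let $M:=\lfloor2^{lR}\rfloor$. By (\ref{eq:L}) we have $L\ge1$ and
$(L+1)(R_\infty(W)-R)>\log d$. Choose $\delta_{L+1}\in(0,\frac12)$ so small that
\[
 \eta:=(1-\delta_{L+1})R_\infty(W)-R-h(\delta_{L+1})
\]
satisfies $(L+1)\eta>\log d$. For $k=L,L-1,\ldots,1$ choose $\delta_k\in(0,\delta_{k+1}/2)$ so small that
\[
 \gamma_k:=(\delta_{k+1}-2\delta_k)\log\tfrac1\kappa-2h(\delta_k)>0,
\]
and set $\gamma:=\min\{\eta,\gamma_1,\ldots,\gamma_L\}$. For a tuple $\mathbf u$ of $k\le L+1$ words write
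$N(\mathbf u):=N_{\delta_k}(\mathbf u)$.

Put $\theta:=2^{-l\eta}$. Suppose that some of the words in $\mathbf u$ are integrated against a product
$\beta$ of basic measures, $n$ of which equal $M\mu$, while the other words are fixed. Then
\begin{equation}\label{eq:integral}
 \int N(\mathbf u)\,d\beta\le\theta^n\eins .
\end{equation}
This is clear for $n=0$. For $n\ge1$ it follows from $N(\mathbf u)\le N_{\delta_{L+1}}(\mathbf u)$,
Lemma \ref{lem:average} and the definition of $\eta$.

\smallskip\noindent
\emph{The subspaces.} Draw $u_1,\ldots,u_M$ independently from $\mu$. For $T\in\cT(M,L+1)$ put
$\mathbf u_T:=(u_m)_{m\in T}$ and $N_T:=N(\mathbf u_T)$, which does not depend on the order of the words.
For $T\in\cT(M,L)$ define
\begin{equation}\label{eq:Y}
 Y_T:=\ran N_T\ \cap\bigcap_{T'\supsetneq T,\ |T'|\le L+1}\ker N_{T'} .
\end{equation}

\noindent
\emph{The covering property.} A nonzero projection has trace at least one, and (\ref{eq:integral}) gives
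\[
 \erw\sum_{|T|=L+1}\tr N_T\le d^l\theta^{L+1}\longrightarrow0 .
\]
Thus, with probability tending to one, $N_T=0$ whenever $|T|=L+1$. On this event we claim that
\begin{equation}\label{eq:induction}
 \ran N_T\subset\sum_{T'\supset T,\ |T'|\le L}Y_{T'}\qquad\text{for all }T\in\cT(M,L+1).
\end{equation}
We use downward induction on $|T|$, the case $|T|=L+1$ being trivial. By (\ref{eq:commute}), $\ran N_T$ is
invariant under the projections $N_{T'}$ that occur in (\ref{eq:Y}). The orthogonal complement of $Y_T$
inside $\ran N_T$ is therefore $\sum_{T'}N_{T'}(\ran N_T)$. This space lies in $\sum_{T'}\ran N_{T'}$, to
which the induction hypothesis applies. Since $V_{u_m}\subset\ran N_{\{m\}}$, the inclusion
(\ref{eq:induction}) implies (\ref{eq:cover}).

It remains to bound $\erw\|O\|$ for the operator $O$ in (\ref{eq:gram}). In doing so we do not condition on
the above event.

\smallskip\noindent
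\emph{Decoupling.} If $T\subsetneq T'$, then $Y_T\perp Y_{T'}$ by (\ref{eq:Y}). Only incomparable pairs
contribute to $O$. We sort them by their \emph{shape}
\[
 (j,a,a'):=\big(|T\cap T'|,\ |T\setminus T'|,\ |T'\setminus T|\big),\qquad a,a'\ge1,
\]
and write $O=\sum O_{j,a,a'}$, with at most $L^3$ terms. As $O_{j,a',a}=O_{j,a,a'}^*$, it is enough to treat
a fixed shape with $a\ge a'$. Put $q:=j+a+a'\le2L$.

Let $\varphi:[M]\to[q]$ be a colouring. Call a pair $(T,T')$ \emph{adapted} if $\varphi$ maps $T\cap T'$
bijectively onto the first $j$ colours, $T\setminus T'$ bijectively onto the next $a$ colours, and
$T'\setminus T$ bijectively onto the last $a'$ colours. Let $O^\varphi$ consist of the blocks of $O$ that
belong to adapted pairs. Under a uniformly random colouring, every pair of shape $(j,a,a')$ is adapted with
the same probability $j!\,a!\,a'!\,q^{-q}$, and no other pair is adapted. Hence $O_{j,a,a'}$ is a multiple of
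the average of the $O^\varphi$, and
\begin{equation}\label{eq:decouple}
 \erw\|O_{j,a,a'}\|\le q^q\max_\varphi\erw\|O^\varphi\|.
\end{equation}

Fix $\varphi$. The adapted pairs are the pairs $(C\cup A,C\cup A')$, where $C$, $A$ and $A'$ consist of one
message of each of the first $j$, the next $a$ and the last $a'$ colours, respectively. Different sets $C$
involve different rows and different columns of $O^\varphi$. So $\|O^\varphi\|$ is the largest of the norms
of the parts $O^{\varphi,C}$ with fixed $C$.

Let $\Omega:=\bX^l$. For $\mathbf w\in\Omega^j$, $\mathbf u\in\Omega^a$ and
$\mathbf v=(v_1,\ldots,v_{a'})\in\Omega^{a'}$ define
\begin{equation}\label{eq:F}
 F_{\mathbf w}(\mathbf u,\mathbf v):=
 N(\mathbf w,\mathbf u)\big(\eins-N(\mathbf w,\mathbf u,v_1)\big)N(\mathbf w,\mathbf v).
\end{equation}
Order the words in $\mathbf u_C$, $\mathbf u_A$ and $\mathbf u_{A'}$ by colour. For $y\in Y_{C\cup A}$ and
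$y'\in Y_{C\cup A'}$, definition (\ref{eq:Y}) gives
\[
 \langle y,y'\rangle=\langle y,F_{\mathbf u_C}(\mathbf u_A,\mathbf u_{A'})\,y'\rangle .
\]
Thus $O^{\varphi,C}$ is a compression of the block matrix
$(F_{\mathbf u_C}(\mathbf u_A,\mathbf u_{A'}))_{A,A'}$. The gain is that each entry of this matrix depends
on only $q$ codewords, whereas the $Y_T$ depend on all of them. Let $g:=a+a'$, and let $\nu_s$ be the counting
measure of the codewords of colour $j+s$. Then
\begin{equation}\label{eq:compress}
 \|O^\varphi\|\le\max_{\mathbf w\in\Omega^j}\|F_{\mathbf w}\|_{\nu_1,\ldots,\nu_g},
\end{equation}
and $\nu_1,\ldots,\nu_g$ satisfy the assumptions of Lemma \ref{lem:sampling}.

\smallskip\noindent
\emph{Basic measures.} We claim that, for all $\mathbf w$ and all basic $\beta_1,\ldots,\beta_g$,
\begin{equation}\label{eq:basic}
 \|F_{\mathbf w}\|_{\beta_1,\ldots,\beta_g}\le2\cdot2^{-l\gamma/2}.
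\end{equation}
Suppose first that all $\beta_s$ are point masses, so that a single operator (\ref{eq:F}) has to be estimated.
Since $a'\le a$, (\ref{eq:monotone}) gives $N(\mathbf w,\mathbf v)\le N_{\delta_{j+a}}(v_1)$. We may thus insert
$N_{\delta_{j+a}}(v_1)$ in front of the last factor of (\ref{eq:F}). Lemma \ref{lem:separation}, with
$\delta=\delta_{j+a}$ and $\delta'=\delta_{j+a+1}$, bounds the norm by $2^{-l\gamma}$.

Suppose now that at least one of the measures is $M\mu$. Let $n_1$, $n_2$ and $n_3$ be the numbers of such
measures among those belonging to $\mathbf u$, to $v_1$, and to $\mathbf v':=(v_2,\ldots,v_{a'})$, respectively.
All integrals below refer to the measures $\beta_s$. For a projection-valued function $N$ with
$\int N\le r\eins$ and a vector-valued function $\zeta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \Big\|\int N\zeta\Big\|^2\le r\int\|\zeta\|^2 .
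\end{equation}
Take vector-valued functions $\xi(\mathbf u)$ and $\zeta(\mathbf v)$ of $L^2$-norm one, and put
\[
 \xi'(\mathbf u):=N(\mathbf w,\mathbf u)\xi(\mathbf u),\qquad
 \zeta'(v_1):=\int N(\mathbf w,\mathbf v)\zeta(\mathbf v)\,d\mathbf v' .
\]
Then $\iint\langle\xi,F_{\mathbf w}\zeta\rangle\,d\mathbf u\,d\mathbf v=S_1-S_2$, where
\begin{align*}
 S_1&=\Big\langle\int N(\mathbf w,\mathbf u)\xi(\mathbf u)\,d\mathbf u,\
       \int N(\mathbf w,\mathbf v)\zeta(\mathbf v)\,d\mathbf v\Big\rangle,\\
 S_2&=\iint\big\langle N(\mathbf w,\mathbf u,v_1)\xi'(\mathbf u),\
       N(\mathbf w,\mathbf u,v_1)\zeta'(v_1)\big\rangle\,d\mathbf u\,dv_1 .
\end{align*}
From (\ref{eq:integral}) and (\ref{eq:cs}) we get $|S_1|^2\le\theta^{n_1+n_2+n_3}$ and
$\int\|\zeta'\|^2dv_1\le\theta^{n_3}$. To $S_2$ we apply the Cauchy--Schwarz inequality. We then use
(\ref{eq:integral}) for the integration over $v_1$ in the first factor and over $\mathbf u$ in the second.
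The result is
\[
 |S_2|^2\le\Big(\theta^{n_2}\!\int\|\xi'\|^2d\mathbf u\Big)\Big(\theta^{n_1}\!\int\|\zeta'\|^2dv_1\Big)
 \le\theta^{n_1+n_2+n_3}.
\]
As $n_1+n_2+n_3\ge1$, we have $|S_1-S_2|\le2\sqrt\theta$, and (\ref{eq:basic}) is proved.

\smallskip\noindent
\emph{Conclusion.} Apply Lemma \ref{lem:sampling} with $t=l^2$ to each of the $2^{O(l)}$ functions
$F_{\mathbf w}$. By (\ref{eq:compress}) and (\ref{eq:basic}),
\[
 \|O^\varphi\|\le2\,l^{2L}2^{-l\gamma/2}
\]
except with probability $2^{-l^2+O(l)}$, uniformly in $\varphi$. The blocks of $O^\varphi$ are contractions, so
$\|O^\varphi\|\le|\cT(M,L)|=2^{O(l)}$ always holds. With (\ref{eq:decouple}) we obtain
\[
 \erw\|O\|\le L^3(2L)^{2L}\big(2\,l^{2L}2^{-l\gamma/2}+2^{-l^2+O(l)}\big).
\]
By Markov's inequality, $\|O\|\le2^{-l\gamma/4}$ with probability tending to one. The same was shown for
(\ref{eq:cover}), so the theorem holds with $c:=\gamma/4$.\qed
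\end{proof}

\section{Zero-error transmission with feedback}\label{sec:feedback}

\subsection{The direct part}

The next lemma turns a list decomposition into a zero-error code. Its proof distributes the small overlaps
between the $Y_T$ over the outcomes of a measurement. Each overlap is assigned to an outcome for which the
reply of the sender makes it harmless.

\begin{lemma}\label{lem:exact}
Let $M\ge2$, $k\in\nn$ and $s:=\lceil\frac1k\log M\rceil$. Suppose that $u_1,\ldots,u_M\in\bX^l$ have an
$(L,\eps)$-list decomposition with
\[
 \eps\le(2k+2)^{-3L^2}.
\]
Then there is an $(l,M,(2L-1)s)$ zero-error code in which the transmission of $u_m$ is followed by one classical
feedback message with at most $(k+1)^{2L-1}$ values, and then by the noiseless bits.
\end{lemma}

\begin{proof}
Write the messages as distinct strings of $k$ digits, each digit consisting of $s$ bits. Let $\cJ$ be the family
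of subsets of $[k]$ with at most $2L-1$ elements, so that $|\cJ|\le(k+1)^{2L-1}$. We say that $J\in\cJ$
\emph{separates} a set $U$ of messages if any two elements of $U$ differ at some position in $J$.

Let $f(m,m')$ be the first position at which $m$ and $m'$ differ, with $f(m,m):=k+1$, and put
\[
 J(U):=\{f(m,m'):m,m'\in U,\ m\ne m'\}.
\]
Clearly $J(U)$ separates $U$. If $U$ is ordered lexicographically, every value in $J(U)$ is attained by two
neighbours. Hence $|J(U)|\le|U|-1$, and $J(T\cup T')\in\cJ$ for all $T,T'\in\cT(M,L)$.

\smallskip\noindent
\emph{Splitting the Gram operator.} With $O$ as in (\ref{eq:gram}), let $O_J$ consist of the blocks $(T,T')$ of
$O$ for which $J(T\cup T')=J$. Each $O_J$ is self-adjoint, and $\sum_JO_J=O$.

To bound $\|O_J\|$, enumerate each $T$ as $(T_1,\ldots,T_L)$, with repetitions if necessary. The set
$J(T\cup T')$ is determined by the values of $f$ on the $L(2L-1)$ pairs of entries of
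$(T_1,\ldots,T_L,T'_1,\ldots,T'_L)$. Consider the operation on block matrices that keeps the blocks for which
one given pair has a given value $r$, and deletes the others. If both entries come from $T$, or both from $T'$,
it deletes rows or columns and does not increase the norm. Otherwise the pair is $(T_i,T'_{i'})$. Keeping the
blocks for which $T_i$ and $T'_{i'}$ have the same prefix of a given length does not increase the norm either,
because the result is a direct sum of submatrices, one for each prefix. For $r\le k$ our operation is the
difference of these operations for the lengths $r-1$ and $r$, and for $r=k+1$ it is the one for the length $k$.
So it increases the norm by at most a factor $2$. We compose over all pairs and sum over the at most
$(k+1)^{L(2L-1)}$ assignments of values that lead to $J$. Since $(L+1)(2L-1)\le3L^2$, this gives
\begin{equation}\label{eq:OJ}
 \|O_J\|\le(2k+2)^{L(2L-1)}\eps\le\frac1{|\cJ|}.
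\end{equation}

Let $n_T\in[1,|\cJ|]$ be the number of $J\in\cJ$ that separate $T$. Let $D_J$ be the block diagonal operator on
$\cY$ that acts on $Y_T$ as $1/n_T$ if $J$ separates $T$, and as $0$ otherwise. Put $\Gamma_J:=D_J+O_J$. Both
summands are supported on the sum of those $Y_T$ for which $J$ separates $T$, and there $D_J\ge1/|\cJ|$.
Therefore (\ref{eq:OJ}) yields
\begin{equation}\label{eq:split}
 \Gamma_J\ge0,\qquad\sum_{J\in\cJ}\Gamma_J=\eins+O=\Phi^*\Phi .
\end{equation}
Moreover, for all $T,T'$, including $T=T'$,
\begin{equation}\label{eq:support}
 \text{the block $(T,T')$ of $\Gamma_J$ vanishes unless $J$ separates $T\cup T'$.}
\end{equation}

\noindent
\emph{The protocol.} The sender transmits $u_m$. Put $\cY_m:=\bigoplus_{T\ni m}Y_T\subset\cY$. By
(\ref{eq:cover}), the output is supported in $\Phi(\cY_m)$. As $\eps<1$, the map $\Phi$ is injective. By
(\ref{eq:split}), the operators
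\[
 K_J:=\Gamma_J^{1/2}\Phi^{-1}:\ran\Phi\longrightarrow\cY
\]
satisfy $\sum_JK_J^*K_J=\eins_{\ran\Phi}$. They define an instrument with outcome set $\cJ$, which we extend
arbitrarily to $(\ran\Phi)^\perp$. The receiver applies it and returns the outcome $J$. His state is then
supported in $\Gamma_J^{1/2}\cY_m$. The sender replies with the digits of $m$ at the positions in $J$, which takes
at most $(2L-1)s$ bits.

Let $m\ne m'$ be two messages with the same digits at the positions in $J$. If $m\in T$ and $m'\in T'$, then $J$
does not separate $T\cup T'$. By (\ref{eq:support}),
\[
 \big\langle\Gamma_J^{1/2}y,\Gamma_J^{1/2}y'\big\rangle=\langle y,\Gamma_Jy'\rangle=0
 \qquad(y\in\cY_m,\ y'\in\cY_{m'}).
\]
The messages that are consistent with the reply thus belong to mutually orthogonal subspaces, and a projective
measurement identifies $m$ with certainty.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:direct}]
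For the first part, take the codes from Theorem \ref{thm:lists} and apply Lemma \ref{lem:exact} with
$k:=\lceil\log M\rceil=O(l)$ and $s=1$. The condition on $\eps=2^{-lc}$ holds for large $l$.

For the second part, fix $R'\in(R,R_\infty(W))$ and let $L'$ be the corresponding number (\ref{eq:L}). Choose a
constant $k$ so large that
\[
 \frac{R'}{1+(2L'-1)R'/k}>R .
\]
Apply Theorem \ref{thm:lists} and Lemma \ref{lem:exact} at rate $R'$ and a large length $n$. Since $C_0(W)>0$,
each noiseless bit can be sent through $W$ by means of two letters with orthogonal outputs. We obtain a code with
$\lfloor2^{nR'}\rfloor$ messages, at most $n+(2L'-1)\lceil nR'/k\rceil$ uses of $W$, and at most
$(k+1)^{2L'-1}$ values of the feedback message. Given $l$, take the largest $n$ for which this bound on the number
of uses is at most $l$. By the choice of $k$, there are at least $2^{lR}$ messages when $l$ is large.\qed
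\end{proof}

\begin{remark}
For $R>C_0(W)$, the order $\log l$ in the first part is optimal among codes of this form. Suppose that the feedback
message has $r$ values and the reply has $b$ bits. Then there are at most $2^{rb}$ ways of replying, and the
messages that share one of them form a zero-error code without feedback. Hence $\log M\le lC_0(W)+rb$.
\end{remark}

\subsection{The converse}

As in the sphere packing argument \cite{dalai,dgl}, we compare $W$ with a constant channel. Making the comparison
on the level of Kraus operators allows us to carry it through an interactive protocol.

\begin{lemma}\label{lem:converse}
Every $(l,M,b)$ zero-error code with quantum feedback satisfies $\log M\le lR_\infty(W)+b$.
\end{lemma}

\begin{proof}
The Kraus operators of $W$, regarded as a quantum channel, span the space
\begin{equation}\label{eq:kraus}
 K(W)=\mathrm{span}\{|v\rangle\langle e_x|:x\in\bX,\ v\in V_x\}.
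\end{equation}
Let $\tau$ attain the maximum in (\ref{eq:lambda}), let $\{f_i\}$ be an orthonormal basis of $\hr$, and put
\[
 F_{x,i}:=\sqrt\tau\,|f_i\rangle\langle e_x|,\qquad
 E_{x,i}:=\frac{P_xF_{x,i}}{\tr(\tau P_x)}\in K(W).
\]
The $F_{x,i}$ are Kraus operators of the channel with constant output $\tau$, and
\begin{equation}\label{eq:EF}
 \sum_{x,i}F_{x,i}^*E_{x,i}=\eins,\qquad
 \sum_{x,i}E_{x,i}^*E_{x,i}=\sum_x\frac{|e_x\rangle\langle e_x|}{\tr(\tau P_x)}\le2^{R_\infty(W)}\eins .
\end{equation}
We make the same definitions for the noiseless bit, which has $R_\infty=1$.

By purification we may assume that the initial state is pure and that all local operations before the final
measurement are isometries. The final states of the receiver have mutually orthogonal supports, with projections
$\Pi_1,\ldots,\Pi_M$. Let $\alpha$ be a sequence of indices $(x,i)$, one for each round. Let $\phi_{m,\alpha}$ be
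the unnormalized final vector of both parties when the message is $m$ and the channel in each round is replaced by
the corresponding operator $E_{x,i}$. Define $\psi_{m,\alpha}$ in the same way with the operators $F_{x,i}$.
Summing over the indices from the last round to the first and using (\ref{eq:EF}), we find
\[
 \sum_\alpha\langle\psi_{m,\alpha},\phi_{m,\alpha}\rangle=1,\qquad
 \sum_\alpha\|\phi_{m,\alpha}\|^2\le2^{lR_\infty(W)+b}.
\]
If true Kraus operators are inserted in all rounds, the final vector is fixed by $\eins\otimes\Pi_m$. By
multilinearity, so is $\phi_{m,\alpha}$. The Cauchy--Schwarz inequality now gives
\[
 1\le2^{lR_\infty(W)+b}\sum_\alpha\|(\eins\otimes\Pi_m)\psi_{m,\alpha}\|^2
 =2^{lR_\infty(W)+b}\,\tr(\sigma\Pi_m),
\]
where $\sigma$ is the final state of the receiver when all forward channels are replaced by the constant ones.
This state does not depend on $m$. Summing over $m$ and using $\sum_m\Pi_m\le\eins$ proves the lemma.\qed
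\end{proof}

\begin{proof}[of Theorem \ref{thm:capacity}]
Classical feedback is a special case of quantum feedback. Lemma \ref{lem:converse} therefore bounds all four
capacities by $R_\infty(W)$. The first part of Theorem \ref{thm:direct} gives $C^+_{0,F}(W)\ge R_\infty(W)$, and
the second gives $C_{0,F}(W)\ge R_\infty(W)$ if $C_0(W)>0$.

Let $C_0(W)=0$. By \cite[Proposition 2]{dsw}, $C_{0,QF}(W)=0$ if the operators $E^*E'$ with $E,E'\in K(W)$ span all
operators on the input space. This is the case by (\ref{eq:kraus}), since for all $x,x'$ there are non-orthogonal
vectors in $V_x$ and $V_{x'}$.\qed
\end{proof}

\subsection{Relation to arbitrarily varying channels}\label{subsec:avc}

An arbitrarily varying cq-channel (AVcqC) is given by a finite set $\A=\{A_s\}_{s\in\bS}\subset CQ(\bX,\hr)$, one
element of which acts in each channel use. A zero-error code for $\A$ has to work for every sequence
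$s^l\in\bS^l$. The error probability of a feedback code over $\overline A:=\frac1{|\bS|}\sum_sA_s$ is the average
of its error probabilities over these sequences. So $\A$ and $\overline A$ have the same zero-error codes, and we
obtain the following.

\begin{corollary}
Theorems \ref{thm:capacity} and \ref{thm:direct} hold for every finite AVcqC, with $V_x$ the sum of the supports
of the states $A_s(x)$, $s\in\bS$.
\end{corollary}

We finally return to the comparison made in \cite{bbjn}. Call $\A$ an \emph{extremal decomposition} of $W$ if the
$A_s$ are extremal in $CQ(\bX,\hr)$, that is, have only pure outputs, and $W=\sum_sq(s)A_s$ for some strictly
positive $q\in\pr(\bS)$. The capacity of $\A$ for random codes and vanishing average error is
\cite{ahlswede-blinovsky,bbjn}
\[
 \overline C_{A,r}(\A)=\max_{p\in\pr(\bX)}\ \min_{W'\in\conv(\A)}\chi(p,W').
\]
For classical channels, the activated zero-error feedback capacity has this form for a suitable decomposition. This
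is the identity conjectured by Shannon and proved by Ahlswede \cite{ahlswede-feedback}. For cq-channels one
inequality remains.

\begin{proposition}
Let $W\in CQ(\bX,\hr)$. Then $C^+_{0,F}(W)\le\overline C_{A,r}(\A)$ for every extremal decomposition $\A$ of $W$.
\begin{enumerate}
\item If the outputs of $W$ commute, equality holds for some $\A$.
\item If the outputs of $W$ are pure, then $\A=\{W\}$. Equality then holds if and only if $\sum_xp(x)W(x)$ is a
multiple of a projection for some $p$ that maximizes $\chi(p,W)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p$ be optimal in (\ref{eq:lambda}), $W'\in\conv(\A)$ and $\sigma:=\sum_xp(x)W'(x)$. The state $W'(x)$ is
supported in $V_x$. Monotonicity of the relative entropy under the measurement $\{P_x,\eins-P_x\}$ and Jensen's
inequality give
\[
 \chi(p,W')=\sum_xp(x)D(W'(x)\|\sigma)\ge-\log\sum_xp(x)\tr(\sigma P_x)\ge R_\infty(W).
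\]
With Theorem \ref{thm:capacity}, this is the asserted inequality.

If the outputs commute, fix a common eigenbasis, and let $\A$ consist of all channels that send each $x$ to a basis
vector in $V_x$. This is an extremal decomposition of $W$. The optimal $\tau$ in (\ref{eq:lambda}) may be taken
diagonal. Then $W'(x):=P_x\tau/\tr(P_x\tau)$ defines an element of $\conv(\A)$, and for every $p'$ we have
$\chi(p',W')\le\max_xD(W'(x)\|\tau)=R_\infty(W)$.

If the outputs are pure, $W$ is itself extremal. Put $\rho_p:=\sum_xp(x)W(x)$. Then $\chi(p,W)$ is the von Neumann
entropy of $\rho_p$, while $R_\infty(W)=\max_p(-\log\|\rho_p\|)$. The entropy is at least $-\log\|\rho_p\|$, with
equality precisely if $\rho_p$ is a multiple of a projection.\qed
\end{proof}

\begin{remark}
The counterexample in \cite{bbjn} has two pure outputs whose state vectors have inner product $1/\sqrt2$. For this
channel $C_0(W)=C_{0,F}(W)=0$, and $\overline C_{A,r}(\{W\})=h(\cos^2\frac\pi8)\approx0.601$. One short query and a
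bounded number of noiseless bits give zero error at all rates below
$C^+_{0,F}(W)=-\log\cos^2\frac\pi8\approx0.228$. Between these two values the error can be made small, but no
amount of feedback makes it vanish as long as the number of noiseless bits is $o(l)$.
\end{remark}

\end{document}
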